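# A Short Proof of the Consistency of Multidimensional Convex Regression

Claude

*Autonomous unpublished manuscript*

The least-squares fit of a convex function to noisy observations converges almost surely, uniformly on compact sets, to the underlying convex function. We give a short proof of this theorem of Lim and Glynn (2012), under their assumptions. One subgradient inequality shows that the fits have convergent subsequences, and the nonnegativity of the squared error identifies every limit. No estimate of the correlation between the noise and the fit is needed. The same argument covers misspecified models and additional shape constraints.

*Subject classifications:* nonparametric regression; convex functions; least squares; strong consistency.

## 1. Introduction

Consider observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ from the model

$$Y_i=f_*(X_i)+\nu_i, \tag{1}$$

in which $f_*\colon\mathbb R^d\to\mathbb R$ is an unknown convex function and the errors $\nu_i$ are centered. Convex regression estimates $f_*$ by minimizing a weighted sum of squared residuals over all convex functions, with no bound on their values or slopes. Hanson and Pledger (1976) proved consistency for $d=1$. For general $d$, Theorem 1 of Lim and Glynn (2012) shows that the estimator converges almost surely (a.s.) to $f_*$, uniformly on compact sets. Our purpose is to simplify the proof of that theorem.

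Seijo and Sen (2011) independently proved the unweighted version, for design distributions with the same null sets as Lebesgue measure on a convex domain. Mousavi and Glynn (2013) extended the Lim–Glynn argument to Markov chains and to general nonconvex $f_*$. Lim (2020) studied misspecified models on $(0,1)^d$ by means of metric entropy.

Lim and Glynn, and Mousavi and Glynn after them, start by bounding the empirical squared error by an inner product between the noise and the estimation error. Because the fit depends on the noise, most of the work goes into showing that this inner product is small. We never form it. Compared with the eight steps of Lim and Glynn, this has three consequences, and a separate observation shortens the geometry.

1. *There is no tail estimate.* Squared residuals are nonnegative, so observations outside a compact set can simply be discarded. The inner product and the estimate of its tail (their Steps 1 and 3) disappear, and their Step 2 reduces to $(a+b)^2\le 2a^2+2b^2$.

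2. *There is no net of convex functions.* We pass to the limit along a single convergent subsequence of fits. This replaces their Steps 6 and 7.

3. *There is no passage from empirical to uniform convergence.* The subsequence converges locally uniformly from the outset, so their Step 8 is not needed.

4. *One inequality supplies all the geometry.* The signs of a subgradient select an orthant. Evaluating the supporting plane at a design point in that orthant gives (6) below, from which upper, lower, and Lipschitz bounds all follow. This replaces the perturbed simplex, matrix inversion, and reflection of their Step 4, and the Lipschitz theorem cited in their Step 5.

Several ingredients are borrowed. Identifying a limit through compactness and a one-sided bound on the criterion goes back to Wald (1949). Cule and Samworth (2010) and Dümbgen et al. (2011) use subsequence arguments of this kind for log-concave densities. The closest general treatment is that of Royset and Wets (2020). Their least-squares result (Corollary 3.6 of the 2018 preprint version) assumes an equi-semicontinuous class with a common one-sided bound at some point, which excludes the class considered here. Both Lim and Glynn and Seijo and Sen use the fact that a bounded sum of squares forces a moderate fitted value in every region of positive probability, and the use of $2^d$ corner regions follows Seijo and Sen. Bounding a subgradient through its supporting plane is standard. What we contribute is the combination of these ideas into a short, complete proof.

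Section 2 defines the estimator and states the results, and §3 proves them. Section 4 treats other domains and dependent data.

## 2. The Main Results

Let $\mathscr C$ be the set of convex functions $g\colon\mathbb R^d\to\mathbb R$. Write $\|x\|=\max_j|x_j|$, $\|x\|_1=\sum_j|x_j|$, and $\mathcal H_c=\{x:\|x\|\le c\}$. Convergence is *locally uniform* if it is uniform on every compact set. For a positive continuous weight function $w$, put

$$\varphi_n(g)=\frac1n\sum_{i=1}^n w(X_i)\bigl(Y_i-g(X_i)\bigr)^2,$$

and let $\mathscr M_n$ be the set of minimizers of $\varphi_n$ over $\mathscr C$.

We recall why $\mathscr M_n$ is nonempty (see also Kuosmanen 2008). A vector $v\in\mathbb R^n$ equals $(g(X_1),\ldots,g(X_n))$ for some $g\in\mathscr C$ exactly when there are $\xi_1,\ldots,\xi_n\in\mathbb R^d$ with

$$v_j\ge v_i+\xi_i^T(X_j-X_i),\qquad 1\le i,j\le n.$$

In one direction take subgradients of $g$, and in the other take $g(x)=\max_i\{v_i+\xi_i^T(x-X_i)\}$. These vectors form a linear image of a nonempty polyhedron, hence a nonempty closed convex set. That set has a unique point nearest to $(Y_1,\ldots,Y_n)$ in the weighted Euclidean norm. So minimizers exist, and they agree at the design points.

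The estimator of Lim and Glynn is their upper envelope,

$$\hat g_n(x)=\sup\{g(x):g\in\mathscr M_n\}, \tag{2}$$

which may take the value $+\infty$. Their assumptions are as follows.

**A1.** The $X_i$ are independent and identically distributed (i.i.d.), and $P(X_1\in U)>0$ for every nonempty open $U\subset\mathbb R^d$.

**A2.** Equation (1) holds. Given $X_1,X_2,\ldots$, the errors are independent and $\nu_i$ has law $F(\cdot\mid X_i)$, for a fixed probability kernel $F$.

**A3.** $\mathbb E[w(X_1)(Y_1^2+\|X_1\|^2+1)]<\infty$.

**A4.** Each law $F(\cdot\mid x)$ has mean zero.

**Theorem 1.** *Let* A1–A4 *hold with $f_*\in\mathscr C$. With probability one,*

$$\sup_{\|x\|\le c}|\hat g_n(x)-f_*(x)|\to0\qquad\text{for every }c\ge0.$$

*On the same event, every sequence $g_n\in\mathscr C$ with $\varphi_n(g_n)\le\varphi_n(f_*)$ converges locally uniformly to $f_*$.*

The first assertion is Theorem 1 of Lim and Glynn. Our proof uses neither the moment of $\|X_1\|$ in A3 nor the continuity of $w$ (measurability suffices). The law of $X_1$ may have atoms.

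Under A1 and A2 the pairs $(X_i,Y_i)$ are i.i.d. copies of a pair $(X,Y)$. For measurable $g$, define, with values in $[0,\infty]$,

$$\varphi(g)=\mathbb E[w(X)(Y-g(X))^2],\qquad \|g\|_2^2=\mathbb E[w(X)g(X)^2].$$

By A4, $\int(t+a)^2F(dt\mid x)=\int t^2F(dt\mid x)+a^2$ for every real $a$. Conditioning on $X$ therefore gives

$$\varphi(g)=\varphi(f_*)+\|g-f_*\|_2^2, \tag{3}$$

whether or not $f_*$ is convex. Taking $g=0$ and using A3 shows that $\varphi(f_*)$ and $\|f_*\|_2$ are finite. Also, by A1 and the positivity of $w$,

$$h\text{ continuous and }\|h\|_2=0\quad\Longrightarrow\quad h\equiv0. \tag{4}$$

The second theorem allows $f_*$ to be nonconvex and the fit to obey further constraints.

**Theorem 2.** *Let* A1–A4 *hold. Let $\mathscr G$ be a convex subset of $\mathscr C$ that is closed under locally uniform convergence and contains some $g$ with $\|g\|_2<\infty$. Then $\|g-f_*\|_2$ has a unique minimizer $g_*$ over $\mathscr G$. With probability one, every sequence $g_n\in\mathscr G$ satisfying*

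$$\varphi_n(g_n)-\inf_{g\in\mathscr G}\varphi_n(g)\to0 \tag{5}$$

*converges locally uniformly to $g_*$. If the infimum is attained for all large $n$, the upper envelope of the minimizers also converges locally uniformly to $g_*$.*

The choice $\mathscr G=\{g\in\mathscr C:0\le g\le k\}$, for a given function $k\ge0$, recovers Theorem 2 of Lim and Glynn. The nondecreasing convex functions give their Theorem 3. The choice $\mathscr G=\mathscr C$ gives convergence of the unmodified estimator (2) under misspecification. Lim and Glynn conjectured this, and Mousavi and Glynn (2013, Theorem 4.6) established it for $w\equiv1$.

## 3. Proofs of Theorems 1 and 2

Besides the strong law of large numbers and monotone convergence, we use three textbook facts.

* **Subgradients.** A finite convex function $g$ on an open convex subset of $\mathbb R^d$ is continuous. At each point $x$ it has a subgradient, that is, a vector $\xi$ with $g(z)\ge g(x)+\xi^T(z-x)$ for all $z$ in the set (Rockafellar 1970, Theorems 10.1 and 23.4).
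* **Arzelà–Ascoli.** Suppose each point of an open subset of $\mathbb R^d$ has a neighborhood on which the functions $g_n$, from some index on, have a common bound and a common Lipschitz constant. Then a subsequence converges locally uniformly.
* **Separability.** For an open subset $O$ of Euclidean space, the space $C_c(O)$ of continuous functions with compact support has a countable subset that is dense in the supremum norm.

### Proof of Theorem 1

*Step 1. Control a convex function by its values at $2^d+1$ points.* For $c>0$, let $\mathscr U_c$ consist of the cube $\mathcal H_c$ and the $2^d$ orthants

$$U_{c,s}=\{z:s_jz_j\ge2c\text{ for }1\le j\le d\},\qquad s\in\{-1,1\}^d.$$

**Proposition 1.** *Let $g\in\mathscr C$, and suppose that every set in $\mathscr U_c$ contains a point at which $|g|\le M$. Then, on $\mathcal H_c$, the function $g$ satisfies $|g|\le5M$ and is Lipschitz with constant $6M/c$.*

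**Proof.** Let $\xi$ be a subgradient at a point $x\in\mathcal H_c$. Choose $s$ with $\xi_j=s_j|\xi_j|$ for all $j$, and then $z\in U_{c,s}$ with $g(z)\le M$. Since $s_j(z_j-x_j)\ge c$ for all $j$,

$$g(x)+c\|\xi\|_1\le g(x)+\xi^T(z-x)\le g(z)\le M. \tag{6}$$

Take $x_0\in\mathcal H_c$ with $|g(x_0)|\le M$, and a subgradient $\xi_0$ there. By (6), $c\|\xi_0\|_1\le2M$. Hence, for every $x\in\mathcal H_c$,

$$g(x)\ge g(x_0)-2c\|\xi_0\|_1\ge-5M.$$

Now (6) gives $g(x)\le M$ and $c\|\xi\|_1\le6M$ throughout $\mathcal H_c$. The Lipschitz bound follows from $g(x)-g(x')\le\|\xi\|_1\|x-x'\|$, on exchanging the roles of $x$ and $x'$. □

*Step 2. Fix a sample path.* For a function $\psi(x,y)$, write

$$\mu_n(\psi)=\frac1n\sum_{i=1}^nw(X_i)\psi(X_i,Y_i),\qquad \mu(\psi)=\mathbb E[w(X)\psi(X,Y)].$$

By the strong law, there is an event $\Omega_0$ of probability one on which $\mu_n(\psi)\to\mu(\psi)$, with a finite limit, for each of the following countably many functions:

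* $1$, $y^2$, and $(y-f_*(x))^2$;
* the indicators $I_U(x)$, for $U\in\mathscr U_c$ and $c=1,2,\ldots$;
* the members of a countable dense subset of $C_c(\mathbb R^{d+1})$.

For any $\psi$ and $\psi'$,

$$|\mu_n(\psi)-\mu_n(\psi')|\le\mu_n(1)\sup|\psi-\psi'|, \tag{7}$$

and the same holds for $\mu$ when $\psi$ and $\psi'$ are bounded and measurable. On $\Omega_0$ the sequence $\mu_n(1)$ is bounded, so density gives

$$\mu_n(\psi)\to\mu(\psi)\qquad\text{for all }\psi\in C_c(\mathbb R^{d+1}). \tag{8}$$

This is the usual proof that empirical measures converge (Varadarajan 1958). From now on we fix a path in $\Omega_0$. The rest of the argument is deterministic, so functions and subsequences may depend on the path.

*Step 3. Extract a limit and bound its risk.*

**Proposition 2.** *Let $g_n\in\mathscr C$ be given for infinitely many $n$, with $\limsup_n\varphi_n(g_n)\le B<\infty$. Then a subsequence converges locally uniformly to some $g\in\mathscr C$ with $\varphi(g)\le B$.*

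**Proof.** Fix an integer $c\ge1$ and a set $U\in\mathscr U_c$. Because $U$ has interior points, $\mu_n(I_U)\to\mu(I_U)>0$. In particular, $U$ contains design points for large $n$. A minimum is at most a weighted average, and $g_n(x)^2\le2(y-g_n(x))^2+2y^2$. Therefore

$$\min_{i\le n:\,X_i\in U}g_n(X_i)^2\le\frac{\mu_n(g_n^2)}{\mu_n(I_U)}\le\frac{2\varphi_n(g_n)+2\mu_n(y^2)}{\mu_n(I_U)}.$$

The right-hand side is bounded for large $n$, and $\mathscr U_c$ is finite. So Proposition 1 applies to $g_n$ for all large $n$, with a constant $M$ that does not depend on $n$. As $c$ was arbitrary, Arzelà–Ascoli gives a subsequence converging locally uniformly. Its limit $g$ is finite and convex.

Choose $\chi_k\in C_c(\mathbb R^{d+1})$ with $0\le\chi_k\uparrow1$. For fixed $k$, set

$$\psi_n(x,y)=\chi_k(x,y)(y-g_n(x))^2,\qquad \psi(x,y)=\chi_k(x,y)(y-g(x))^2.$$

Then $\psi\in C_c(\mathbb R^{d+1})$, and $\psi_n\to\psi$ uniformly along the subsequence. Along it, (8), (7), and $\chi_k\le1$ give in turn

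$$\mu(\psi)=\lim_n\mu_n(\psi)=\lim_n\mu_n(\psi_n)\le\limsup_n\varphi_n(g_n)\le B.$$

As $k\to\infty$, the left-hand side increases to $\varphi(g)$ by monotone convergence. □

*Step 4. Identify the limit.* Let $g_n\in\mathscr C$ satisfy $\varphi_n(g_n)\le\varphi_n(f_*)$. By Step 2, $\varphi_n(f_*)\to\varphi(f_*)<\infty$. By Proposition 2, every subsequence of $(g_n)$ has a further subsequence converging locally uniformly to some $g\in\mathscr C$ with $\varphi(g)\le\varphi(f_*)$. Then (3) gives $\|g-f_*\|_2=0$, and (4) gives $g=f_*$. Hence the whole sequence converges locally uniformly to $f_*$.

It remains to treat the envelope (2). Suppose that, for some $c\ge0$ and $\epsilon>0$, there are infinitely many $n$ and points $x_n\in\mathcal H_c$ with $|\hat g_n(x_n)-f_*(x_n)|>\epsilon$. The value $\hat g_n(x_n)=+\infty$ is allowed here. The supremum of a nonempty subset of a closed bounded interval lies in that interval. So for each such $n$, some $g_n\in\mathscr M_n$ has $|g_n(x_n)-f_*(x_n)|>\epsilon$. Choose any $g_n\in\mathscr M_n$ for the remaining $n$. Since $f_*\in\mathscr C$, we have $\varphi_n(g_n)\le\varphi_n(f_*)$ for all $n$, which contradicts the preceding paragraph. Theorem 1 is proved. □

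### Proof of Theorem 2

Steps 1–3 did not use the convexity of $f_*$. Let $m=\inf_{\mathscr G}\varphi$, which is finite by (3), and choose deterministic $f_1,f_2,\ldots\in\mathscr G$ of finite risk with $\varphi(f_l)\to m$. Add the functions $(y-f_l(x))^2$ to the list in Step 2.

On the resulting event, any sequence $g_n\in\mathscr G$ satisfying (5) has $\limsup_n\varphi_n(g_n)\le\varphi(f_l)$ for every $l$, and hence $\limsup_n\varphi_n(g_n)\le m$. By Proposition 2 and the closedness of $\mathscr G$, every subsequence has a further subsequence converging locally uniformly to a minimizer of $\varphi$ over $\mathscr G$. Sequences satisfying (5) always exist, so a minimizer exists.

If $g$ and $h$ are both minimizers, then $(g+h)/2\in\mathscr G$, and the parallelogram identity gives

$$m\le\varphi\Bigl(\frac{g+h}2\Bigr)=m-\frac14\|g-h\|_2^2.$$

Thus $g=h$ by (4). By (3), this unique minimizer $g_*$ is also the unique minimizer of $\|g-f_*\|_2$ over $\mathscr G$. It follows that $g_n\to g_*$ locally uniformly. Exact minimizers satisfy (5), so the last paragraph of Step 4, with $g_*$ in place of $f_*$, proves the assertion about their envelope. □

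## 4. Extensions

Two of the hypotheses can be relaxed without changing the argument.

*Extension 1: An open convex domain.* Let $D\subset\mathbb R^d$ be open and convex, with $P(X\in D)=1$. Require the positivity condition in A1 only for nonempty open subsets of $D$, and let $w$, $f_*$, and the members of $\mathscr C$ be defined on $D$. Then Theorems 1 and 2 hold, with uniform convergence on compact subsets of $D$.

To see this, replace the families $\mathscr U_c$ by the families consisting of $a+\mathcal H_c$ and the sets $(a+U_{c,s})\cap D$, where $a\in\mathbb Q^d$, $c>0$ is rational, and $a+\mathcal H_{3c}\subset D$. There are countably many such families, all their sets have interior points, and the interiors of the cubes $a+\mathcal H_c$ cover $D$. The proof of Proposition 1 applies after translation, since it evaluates $g$ only on these sets. In Steps 2 and 3, use $C_c(D\times\mathbb R)$ in place of $C_c(\mathbb R^{d+1})$. Nothing else changes.

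*Extension 2: Stationary ergodic observations.* Independence was used only to invoke the strong law for a countable list of integrable functions. If $((X_i,Y_i):i\ge1)$ is stationary and ergodic, Birkhoff's ergodic theorem gives the same a.s. limits. Both theorems therefore hold for every such sequence whose marginal law is that of the pair $(X,Y)$ in §2.
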